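\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{cnd}{Condition}
\newtheorem{lemma}{Lemma}

\newcommand{\ex}{{\rm E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}_n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The smallest attainable supremum distance in supersmooth deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact local asymptotic minimax risk in supremum distance for
supersmooth deconvolution, when the unknown density is at least as smooth as
the error density and the observations have tails somewhat heavier than
exponential. The risk is governed by a geometric mean of the density of the
observations, as in the Szeg\H{o}--Kolmogorov prediction formula. If the
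unknown density is strictly smoother than the error density, one data-driven
estimator attains the bound at all such densities, has a Rayleigh limit law and
gives uniform confidence bands of minimal width. Deconvolution kernel
estimators have efficiency zero, whatever the tails.
\end{abstract}

\section{Introduction and results}

Suppose that we observe $X_j=Y_j+Z_j$, $j=1,\dots,n$, where all summands are
independent, the $Y_j$ have an unknown density $f$ and the errors $Z_j$ have a
known density $k$. The observations then have density $g=k*f$. We write
$\phi_q(t)=\int e^{itx}q(x)dx$, and $\phi_{emp}$ for the empirical
characteristic function. The usual estimator of $f$, due to \citet{CH} and
\citet{SC}, is
\begin{equation}\label{fnh}
f_{nh}(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_w(ht)\phi_{emp}(t)}{\phi_k(t)}\,dt,
\end{equation}
with a kernel $w$ and a bandwidth $h$. We are concerned with supersmooth
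errors, for which $\phi_k(t)$ decays like $\exp(-|t|^\lambda/\mu)$.

With uniform confidence bands in mind, \citet{EG} studied the supremum distance
between $f_{nh}$ and its expectation. For $\lambda=2$ they found that, after
normalisation, it converges to a Rayleigh variable $V$, so that
$P(V>x)=e^{-x^2/2}$. Their proof builds on \citet{EU} and shows that on a
bounded interval the random error of $f_{nh}$ is a single sinusoid of frequency
$1/h$. An error of so simple a form may be partly removable. We therefore ask
how small
\[
M(\tilde f,f)=\sup_{0\le x\le1}|\tilde f(x)-f(x)|
\]
can be made by an arbitrary estimator $\tilde f$, and how narrow a confidence
band for $f$ can be.

For $\gamma,r,L>0$ let $\F$ be the class of densities with
\[
\|f\|^2=\frac1{2\pi}\int|\phi_f(t)|^2e^{2\gamma|t|^r}dt\le L .
\]
For $r<\lambda$ the bias dominates, and \citet{BT} proved that \eqref{fnh} with
the sinc kernel is sharp minimax under pointwise and $L_2$ loss. The random
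error matters when $r\ge\lambda$, which we assume throughout. Upper bounds on
the rates in this case are given by \citet{PV} and \citet{La}, and \citet{KS}
obtain polynomial rates for normal mixtures by a likelihood method. Confidence
bands centred at wavelet or kernel estimators are constructed in \citet{LN} and
\citet{KaS}. An efficiency theory exists for direct observations and for
ordinary smooth errors, see \citet{GL} and \citet{Bu}. There kernel estimators
are efficient and the optimal variance at $x$ is proportional to $g(x)$. For
normal errors, \citet{Wa} argued that likelihood methods can do much better
than kernel methods. We derive the efficiency bound for supersmooth errors and
show that both conclusions of the ordinary smooth theory fail.

\begin{cnd}\label{ck}
The function $\phi_k$ has no real zeros. Its restriction to some half-line
$(t_0,\infty)$ extends analytically to $\{\re t>t_0,\ |\im t|<2\}$, and
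uniformly in this half-strip
\[
\phi_k(t)=C_0t^{\lambda_0}\exp(-t^\lambda/\mu)(1+o(1))
\quad\text{as }\re t\to\infty,
\]
with $1<\lambda\le2$, $\mu>0$ and real $\lambda_0$ and $C_0\ne0$.
\end{cnd}

This covers centred normal errors, symmetric stable errors of index larger than
one, and their convolutions with a Laplace density.

Let $\tau=\tau_n$ be the largest solution of
$n|\phi_k(\tau)|^2=e^{2\gamma\tau^r}$, and put
\[
T=\frac\lambda\mu\,\tau^{\lambda-1},\qquad W=T+\gamma r\tau^{r-1},\qquad
\kappa=\lim_{n\to\infty}\frac WT .
\]
Thus $\kappa=1+\gamma\mu$ if $r=\lambda$, and $\kappa=\infty$ if $r>\lambda$.
For a positive function $v$ define
\begin{equation}\label{sigma}
\sigma_n^2(v)=\frac{\exp\big(\int p_n\log v\big)}{2\pi nT|\phi_k(\tau)|^2},
\qquad
p_n(x)=\frac1{2W}\,\frac{\sin(\pi T/W)}{\cosh(\pi x/W)-\cos(\pi T/W)} .
\end{equation}
The function $p_n$ is the density on $\R$ of the harmonic measure of the strip
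$0<\im z<W$ at the point $iT$. It has mass $1-T/W$ and is bounded by the Cauchy
density $T/(\pi(T^2+x^2))$, to which it is close when $r>\lambda$.

We study the risk near a fixed density $f_0$, with $g_0=k*f_0$. The geometric
mean in \eqref{sigma} is sensitive to the tails, so the neighbourhoods have to
shrink. We take
\[
\U=\Big\{f\in\F:\int|f-f_0|\le\eta^2\Big\},\qquad \eta=n^{-1/\log\log n}.
\]

\begin{cnd}\label{cf}
We have $\|f_0\|^2<L$, and $\log g_0(x)=o(|x|/\log^2|x|)$ as $|x|\to\infty$.
\end{cnd}

No symmetry or monotonicity of the tails is required. The condition is close to
Krein's condition $\int|\log g_0(x)|(1+x^2)^{-1}dx<\infty$.

The constant in our main theorem comes from the following Gaussian problem. One
observes
\begin{equation}\label{limit}
dS(u)=\theta(u)du+dB(u),\qquad u\in\R,
\end{equation}
where $\theta\in L_2$ is complex valued and the real and imaginary parts of $B$
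are independent standard Brownian motions. The aim is to estimate the sinusoid
\[
y\mapsto\re\{\zeta(\theta)e^{-iy}\},\qquad
\zeta(\theta)=\sqrt2\int\theta(u)e^udu,
\]
with the supremum distance on $[0,2\pi]$ as the loss. For $\kappa<\infty$ let
$\Theta(L)=\{\theta:\int|\theta(u)|^2e^{2\kappa u}du\le L\}$, and let $c_\kappa$
be the minimax risk over $\Theta(1)$. It is positive, and estimating $\zeta$ by
$\sqrt2\int_{-\infty}^0e^udS(u)$ shows that
$c_\kappa\le\sqrt{\pi/2}+(\kappa-1)^{-1/2}$. Put $c_\infty=\ex V=\sqrt{\pi/2}$.

\begin{theorem}\label{t1}
Under Conditions \ref{ck} and \ref{cf}, as $n\to\infty$,
\[
\inf_{\tilde f}\ \sup_{f\in\U}\ex M(\tilde f,f)\sim
c_\kappa\,(L-\|f_0\|^2)^{1/(2\kappa)}\,\sigma_n(g_0),
\]
where the infimum is over all estimators. For $r>\lambda$ the right-hand side
is $\sqrt{\pi/2}\,\sigma_n(g_0)$.
\end{theorem}

Here is the heuristic behind \eqref{sigma}. At high frequencies
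$\sqrt n(\phi_{emp}-\phi_g)$ is nearly a stationary process with spectral
density $g$. Above $\tau$ the signal $\phi_g$ is negligible, so there the
process is observed directly. It can be used to predict the values just below
$\tau$, and these are the values that produce the sinusoid of \citet{EG}. The
unpredictable part is measured by a geometric mean of the spectral density, as
in the theory of Szeg\H{o}, Kolmogorov and Krein, see \citet{DM}. For
$r>\lambda$ the asymptotic variance of the sinc kernel estimator with
$h=1/\tau$ is \eqref{sigma} with the geometric mean replaced by the arithmetic
mean $\int p_ng\sim1/(\pi T)$.

Next we define an estimator that does not use $f_0$ or $L$. Let
\[
\omega(x)=\frac{(T^2+x^2)^{1/2}}{\log^2\big((T^2+x^2)^{1/2}\big)},\qquad
\varrho(x)=e^{-\omega(x)}+\eta .
\]
Set aside the last $\lfloor n/\log n\rfloor$ observations. Invert their
empirical characteristic function over $[-\log n,\log n]$ to get $\hat g$, and
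put $\tilde g=\max(\hat g,0)+\varrho$. Let $H$ be the Hilbert space of real
functions with $\|q\|<\infty$. With the remaining $n'$ observations, let
$\hat f$ minimise
\begin{equation}\label{pen}
n\int\frac{(k*q)^2}{\tilde g}
-\frac{2n}{n'}\sum_{j=1}^{n'}\frac{(k*q)(X_j)}{\tilde g(X_j)}
+\varepsilon\|q\|^2,\qquad \varepsilon=(T/W)^{1/2},
\end{equation}
over $q\in H$. This is a penalised minimum chi-square estimator.

\begin{theorem}\label{t2}
Assume Condition \ref{ck}.
\begin{itemize}
\item[(i)] Uniformly in $f\in\F$ we have
$\ex M(\hat f,f)^2=O(\sigma_n^2(g+\varrho))$, and
$\sigma_n(\tilde g)/\sigma_n(g+\varrho)\to1$ in probability. Under Condition
\ref{cf}, $\sigma_n(g+\varrho)\sim\sigma_n(g_0)$ uniformly in $f\in\U$.
\item[(ii)] If $r>\lambda$, then for every $x>0$
\[
\liminf_{n\to\infty}\ \inf_{f\in\F}
P\big(M(\hat f,f)\le x\,\sigma_n(\tilde g)\big)\ge1-e^{-x^2/2}.
\]
\item[(iii)] If $r>\lambda$ and Condition \ref{cf} holds, then
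$M(\hat f,f)/\sigma_n(g_0)$ converges in distribution to $V$, uniformly in
$f\in\U$. Moreover, every sequence of estimators $\tilde f$ satisfies
\begin{equation}\label{lowprob}
\liminf_{n\to\infty}\ \sup_{f\in\U}
P\big(M(\tilde f,f)>x\,\sigma_n(g_0)\big)\ge e^{-x^2/2},\qquad x>0 .
\end{equation}
\end{itemize}
\end{theorem}

Hence for $r>\lambda$ the band $\hat f\pm x\sigma_n(\tilde g)$ has asymptotic
level at least $1-e^{-x^2/2}$ uniformly over $\F$, with no tail assumption.
Around any $f_0$ satisfying Condition \ref{cf}, no band of that level can be
narrower by a fixed factor throughout $\U$. The Rayleigh law is thus the best
possible limit law for the supremum distance. The last theorem shows that
kernel estimators attain it on a scale of too large an order.

\begin{theorem}\label{t3}
Assume Condition \ref{ck}, and let $f_0$ be any density with $\|f_0\|^2<L$. Let
$\phi_w$ be real, even, bounded and supported on $[-1,1]$, with
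$\phi_w(1-t)\sim At^\alpha$ as $t\downarrow0$ for some $A\ne0$ and
$\alpha\ge0$. Then for every nonrandom sequence of bandwidths $h$
\[
\frac{\sup_{f\in\U}\ex M(\hat f,f)}{\sup_{f\in\U}\ex M(f_{nh},f)}\to0 .
\]
\end{theorem}

As an example take standard normal errors, so that $T=\tau$, and let
$g_0(x)\sim a_\pm|x|^{-p}$ as $x\to\pm\infty$. For $r>2$ we get
\[
\sigma_n^2(g_0)\sim\frac{e^{\tau^2}}{2\pi n\tau}\sqrt{g_0(-\tau)g_0(\tau)} .
\]
The accuracy attainable on $[0,1]$ is therefore decided by the density of the
observations at distance of order $\tau$ from this interval. For $r=2$ the
class $\F$ contains the mixtures of normal densities with variance $2\gamma$
whose mixing density has squared $L_2$ norm at most $L$. In this case
$\sigma_n^2(g_0)\asymp n^{-\vartheta}(\log n)^{-(1+p\vartheta)/2}$ with
$\vartheta=2\gamma/(1+2\gamma)$, while for kernel estimators $p$ has to be
replaced by one at best. For tails like $\exp(-|x|^a)$ with $0<a<1$ the gain
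exceeds every power of $\log n$.

Some cases are not settled here. For exponential or lighter tails we prove the
upper bounds in Theorems \ref{t2} and \ref{t3}, but no matching lower bound.
For $r=\lambda$ we have no closed form for $c_\kappa$, and the estimator that
attains this constant uses $f_0$, whereas $\hat f$ is only shown to attain the
rate. The parameters $r$ and $\gamma$ are taken as known.

\section{Proof of Theorem \ref{t1}}

The plan is to divide by an analytic function with modulus $\sqrt{g_0}$ on the
real line. This is the outer factorisation of prediction theory, carried out in
a strip. It whitens the noise and leaves the smoothness constraint intact,
which reduces the problem to \eqref{limit}. The comparison of linear estimators
with hardest perturbations follows the pattern of \citet{Do}.

Below, $C$ and $c$ are positive constants that may change from line to line.
Note that $W\tau\asymp\tau^r\asymp\log n$, $T\le C\tau$, $W-T\ge cW$ and
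$\eta=n^{-o(1)}$. Put
\[
\Psi(u)=\frac{\exp(2\gamma|\tau+u|^r-2Wu)}{n|\phi_k(\tau+u)|^2}.
\]
We have $\Psi(0)=1$, and $W$ is the derivative at $\tau$ of the convex function
$|t|^\lambda/\mu+\gamma|t|^r$. For $|u|\ge c\tau$ the excess of this function
over its tangent dominates the logarithm of the power factor in Condition
\ref{ck}. Hence
\begin{equation}\label{Psi}
\inf_u\Psi(u)\to1,\qquad \inf_{|u|\ge\tau/2}\Psi(u)\to\infty,\qquad
\Psi(u)\le Ce^{C\tau^{r-2}u^2}\ \text{ for }|u|\le\tau/2 .
\end{equation}
If $r=\lambda$, then also $\Psi(u_n)\to1$ whenever $u_n\to0$.

Call a sequence of weights $v=v_n$ \emph{admissible} if $v$ is analytic and
bounded uniformly in $n$ on $|\im z|\le1$, and $v\ge(e^{-\omega}+\eta^4)/2$ on
$\R$. The weights $g+\varrho$ are admissible for any sequence of densities $f$.
Under Condition \ref{cf}, $e^{-\omega}/g_0\to0$ uniformly on $\R$, so
$g_0+\eta^4$ is admissible too. Furthermore $\eta/g_0\to0$ uniformly on
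$|x|\le\log(1/\eta)$. Outside this interval $|\log g_0(x)|\le|x|$ and
$p_n(x)\le CW^{-1}e^{-\pi|x|/W}$. Since $\log(1/\eta)/W\asymp\tau/\log\tau$,
Condition \ref{cf} implies
\begin{equation}\label{same}
\sigma_n(g_0+\varrho)\sim\sigma_n(g_0+\eta^4)\sim\sigma_n(g_0).
\end{equation}
Because $k$ is bounded, for any $f_0$ we also have
\begin{equation}\label{near}
\sup_{f\in\U}\ \sup_x|g(x)-g_0(x)|/\varrho(x)\le C\eta\to0 .
\end{equation}

Fix an admissible $v$ and write $\sigma_n=\sigma_n(v)$. Let $D$ be the analytic
function on $0<\im z<W$ for which $\log|D|^2$ is the bounded harmonic function
with boundary values $\log v$ on $\R$ and $0$ on $\R+iW$. We normalise it by
$D(iT)/\phi_k(\tau)>0$. It is continuous up to the boundary,
$c\eta^2\le|D|\le C$, and
\[
|D(iT)|^2=\exp\Big(\int p_n\log v\Big)=2\pi nT|\phi_k(\tau)|^2\sigma_n^2 .
\]
The positive harmonic function $\log(C/|D|^2)$ is at most a constant plus the
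Poisson integral of $\omega$ for the upper half-plane. That integral is at most
$CT/\log T$ at $iT$. Since $\omega(x+y)\le C(\omega(x)+\omega(y))$, it is at
most $C\omega(x)$ at $x+i$. With Harnack's inequality we obtain
\begin{equation}\label{D}
\begin{gathered}
|D(iT)|\ge e^{-CT/\log T},\qquad |D(x+i)|\ge e^{-C\omega(x)},\\
|D(z)|\le|D(iT)|\,e^{C|z-iT|/\log T}\quad\text{for }|z-iT|\le cT .
\end{gathered}
\end{equation}

For $\delta\in H$ write $d=k*\delta$ and $b(z)=e^{i\tau z}d(z)$, so that
$\phi_b(u)=\phi_d(\tau+u)$. Define
\[
Q(\delta)=n\int\frac{d^2}v+\varepsilon\|\delta\|^2,\qquad
\theta_\delta(u)=\Big(\frac n{\pi T}\Big)^{1/2}\phi_{b/D}(u/T).
\]
Then
\begin{equation}\label{unw}
\int|\phi_b|^2\le\frac{CQ(\delta)}n,\qquad
\int|\phi_b(u)|^2e^{2Wu}\Psi(u)du=\frac{2\pi}n\|\delta\|^2
\le\frac{CQ(\delta)}{\varepsilon n}.
\end{equation}
The function $b/D$ belongs to the Hardy space $H^2$ of the strip, so inside the
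strip
\begin{equation}\label{PW}
b(z)/D(z)=(4\pi nT)^{-1/2}\int\theta_\delta(u)e^{-iuz/T}du .
\end{equation}
Plancherel's formula on the two boundary lines, together with \eqref{Psi},
gives $\int|\theta_\delta|^2=2n\int d^2/v$ and
\begin{equation}\label{top}
\begin{split}
\int|\theta_\delta(u)|^2e^{2Wu/T}du&=\frac n\pi\int|\phi_b(u)|^2e^{2Wu}du\\
&\le\frac1\pi\int_{\tau/2}^\infty|\phi_\delta(t)|^2e^{2\gamma t^r}dt
+o(1)\|\delta\|^2 .
\end{split}
\end{equation}
By the Cauchy--Schwarz inequality, for $T/2\le y\le(T+W)/2$,
\begin{equation}\label{halves}
\begin{gathered}
\int_{-\infty}^0|\theta_\delta(u)|e^{yu/T}du\le CQ(\delta)^{1/2},\\
\int_0^\infty|\theta_\delta(u)|e^{yu/T}du\le C\varepsilon\|\delta\|
\le C(\varepsilon Q(\delta))^{1/2}.
\end{gathered}
\end{equation}
Finally, for complex $\psi\in L_1\cap L_2$, Parseval's formula gives
\begin{equation}\label{chi}
\int\theta_\delta\psi=\sqrt n\int d(x)\chi_\psi(x)dx,\qquad
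\chi_\psi(x)=\frac{e^{i\tau x}\phi_\psi(x/T)}{(\pi T)^{1/2}D(x)} .
\end{equation}

\begin{lemma}\label{l1}
Let $s_n$ be uniformly bounded functions that tend to one uniformly on
$[-KT,KT]$ for every $K$. Then $\int(\re\chi_\psi)^2vs_n\to\int|\psi|^2$.
\end{lemma}

\begin{proof}
The function $|\chi_\psi(x)|^2v(x)=|\phi_\psi(x/T)|^2/(\pi T)$ has integral
$2\int|\psi|^2$ and is concentrated on the scale $T$. We may therefore take
$s_n=1$, and it remains to show that $\int\chi_\psi^2v\to0$. This integral
equals $\pi^{-1}\int\phi_\psi^2\,\Xi_n$, where
$\Xi_n(x)=e^{2i\tau Tx}v(Tx)/D(Tx)^2$ has modulus one. We show that
$\Xi_n\to0$ in the weak-$*$ topology of $L_\infty$. By uniqueness of Fourier
transforms it is enough to test against $e^{isx-\cosh x}$ for real $s$. Move
the path of integration to $\im x=1/T$. By \eqref{D} and the inequality
$\omega(Tx)\le T(1+|x|)/\log^2T$, the integral is at most
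\[
Ce^{-2\tau}\int\exp\Big(\frac{CT(1+|x|)}{\log^2T}-\frac12\cosh x\Big)dx
\le Ce^{-2\tau+CT/\log T}\to0 .\qedhere
\]
\end{proof}

The next lemma extends the sinusoidal form of the kernel estimator's error to
every perturbation that is compatible with the data and the smoothness
constraint.

\begin{lemma}\label{l2}
For $\delta\in H$ and $0\le x\le1$,
\[
\delta(x)=\sigma_n\re\big\{e^{-i\tau x}\big(\zeta(\theta_\delta)+R_\delta(x)\big)\big\},
\]
where $R_\delta$ is linear in $\delta$. Uniformly in $\delta$ and $x$ we have
$|R_\delta(x)|+|R_\delta'(x)|\le o(1)Q(\delta)^{1/2}$ and
$|\zeta(\theta_\delta)|\le CQ(\delta)^{1/2}$. If $r>\lambda$, the last constant
can be replaced by $1+o(1)$.
\end{lemma}

\begin{proof}
Let $Q(\delta)=1$. The bound on $\zeta$ follows from \eqref{halves}. If
$r>\lambda$, then $\varepsilon\to0$ and the part of the integral with $u>0$ is
$o(1)$. For the other part take $\psi(u)=\sqrt2\,e^{is+u}1_{[u<0]}$ with $s$
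real. By \eqref{chi}, the Cauchy--Schwarz inequality and the proof of Lemma
\ref{l1}, $|\re\int\theta_\delta\psi|\le1+o(1)$ uniformly in $s$.

We have $\delta(x)=\re\{e^{-i\tau x}a(x)\}$, where
$a(x)=\pi^{-1}\int_0^\infty\phi_\delta(t)e^{-i(t-\tau)x}dt$. Thus
\begin{equation}\label{env}
\phi_k(\tau)a(x)=\frac1\pi\int_{-\tau}^\infty\phi_b(u)m(u)e^{-iu(x+iT)}du,
\qquad m(u)=\frac{e^{-Tu}\phi_k(\tau)}{\phi_k(\tau+u)} .
\end{equation}
Because $\lambda\le2$, Condition \ref{ck} shows that $m$ is analytic and
bounded uniformly in $n$ on the unit disc. Its Taylor coefficients satisfy
$m_0=1$ and $|m_j|\le C$. Put $J=\lfloor T/\sqrt{\log T}\rfloor$. We claim that
\begin{equation}\label{taylor}
\phi_k(\tau)a(x)=2\sum_{j=0}^Jm_ji^jb^{(j)}(x+iT)+O(\tau^C2^{-J}n^{-1/2}),
\end{equation}
with the same bound for the derivative of the remainder. The sum is obtained
from \eqref{env} by replacing $m$ with its Taylor polynomial and integrating
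over all of $\R$. The claim follows from \eqref{unw}, the Cauchy--Schwarz
inequality and these four bounds.
\begin{itemize}
\item On $|u|\le1/2$ the Taylor remainder is at most $C2^{-J}$.
\item On $-\tau\le u<-1/2$ we have $|m(u)|e^{Tu}\le\tau^Ce^{-cT}$.
\item On $u>1/2$, convexity of $t^r$ gives
$|m(u)|e^{Tu}\le e^{Wu}\Psi(u)^{1/2}e^{-(W-T)u}$.
\item On $|u|>1/2$ the Taylor polynomial is at most $CJe^{J|u|}$, and $J=o(T)$.
\end{itemize}
Differentiation only adds a factor $|u|$. By the first bound in \eqref{D}, the
remainder in \eqref{taylor} is $o(|\phi_k(\tau)|\sigma_n)$.

For $1\le j\le J+1$ consider the circle around $x+iT$ of radius
$j(\log T)^{1/4}=o(T)$. On it $|b/D|\le C(nT)^{-1/2}$ by \eqref{PW} and
\eqref{halves}, and $|D|\le2^j|D(iT)|$ by \eqref{D}. Cauchy's estimate yields
\[
|b^{(j)}(x+iT)|\le C\big(2(\log T)^{-1/4}\big)^j|\phi_k(\tau)|\sigma_n .
\]
Therefore $a'(x)=o(\sigma_n)$ and $a(x)=2b(iT)/\phi_k(\tau)+o(\sigma_n)$. By
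\eqref{PW}, $2b(iT)/\phi_k(\tau)=\sigma_n\zeta(\theta_\delta)$. Take
$R_\delta=a/\sigma_n-\zeta(\theta_\delta)$.
\end{proof}

\begin{lemma}\label{l3}
Let $f\in\F$, and let $\hat f$ minimise \eqref{pen} with $n'\sim n$ and a
nonrandom $\tilde g$. Suppose that $\Lambda^{-1}\le\tilde g/v\le\Lambda$ and
$g\le\Lambda v$. If $\ell$ is a real linear functional on $H$ with
$|\ell(\delta)|\le NQ(\delta)^{1/2}$, then $\ell(\hat f-f)$ has squared mean at
most $\varepsilon L\Lambda N^2$ and variance at most $(n/n')\Lambda^3N^2$. Up
to a constant it is a sum of i.i.d.\ terms bounded by
$\Lambda^2Nn^{-1/2+o(1)}$. In particular
\begin{equation}\label{mse}
\ex|\zeta(\theta_{\hat f-f})|^2\le C\Lambda^3,\qquad
\ex\sup_{0\le x\le1}|R_{\hat f-f}(x)|^2\le o(1)\Lambda^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde Q$ be the form $Q$ with $\tilde g$ in place of $v$. It defines an
equivalent inner product on $H$, so $\hat f$ exists and is unique. Let $q$
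represent $\ell$ in this inner product. Then $\tilde Q(q)\le\Lambda N^2$. The
normal equation for \eqref{pen} gives
\[
\ell(\hat f-f)=\frac n{n'}\sum_{j=1}^{n'}
\Big(\frac{k*q}{\tilde g}(X_j)-\ex\frac{k*q}{\tilde g}(X_j)\Big)
-\varepsilon\langle f,q\rangle .
\]
The square of the last term is at most $\varepsilon L\tilde Q(q)$. Since
$g\le\Lambda^2\tilde g$, the variance is at most $(n/n')\Lambda^2\tilde Q(q)$.
By \eqref{unw} we have $\sup|k*q|\le\tau^C(Q(q)/n)^{1/2}$, and also
$1/\tilde g\le2\Lambda\eta^{-4}$. This bounds the summands. For \eqref{mse} use
Lemma \ref{l2} and $\sup|R|\le|R(0)|+\int_0^1|R'|$.
\end{proof}

We now embed the experiment \eqref{limit} in $\U$. Fix a bounded density
$\varpi(x)\ge c/(1+x^2)$ for which $\phi_\varpi$ has compact support, for
instance the average of two suitably shifted Fej\'er densities. Put
\begin{equation}\label{f1}
f_1(x)=(1-\eta^2/3)f_0(x)+(\eta^3/3)\varpi(\eta x),\qquad g_1=k*f_1 .
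\end{equation}
Then $\|f_1-f_0\|\to0$. If $\int\delta=0$ and
$|\delta(x)|\le n^{-c}(1+|x|)^{-4}$, then for large $n$ the function
$f_1+\delta$ is a density within $L_1$ distance $\eta^2$ of $f_0$. Write
$L_0=L-\|f_0\|^2$.

\begin{lemma}\label{l4}
Assume Condition \ref{cf}. Let $\theta$ be bounded with compact support, and if
$r>\lambda$ let this support lie in $(-\infty,0)$. There are functions
$\delta_\theta\in H$, real-linear in $\theta$, such that
\begin{equation}\label{target}
\delta_\theta(y/\tau)/\sigma_n(g_0)\to\re\{\zeta(\theta)e^{-iy}\},
\qquad 0\le y\le2\pi .
\end{equation}
Under $f_1$, the log-likelihood ratio of the sample for $f_1+\delta_\theta$
against $f_1$ is $\Delta_n(\theta)-\frac12\int|\theta|^2+o_P(1)$, where
$\Delta_n(\theta)$ is real-linear in $\theta$ and asymptotically
$N(0,\int|\theta|^2)$. Finally, $f_1+\delta_\theta\in\U$ for large $n$ if
$r>\lambda$, or if $r=\lambda$ and $\int|\theta(u)|^2e^{2\kappa u}du<L_0$.
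\end{lemma}

\begin{proof}
\emph{Construction.} Take $v=g_0+\eta^4$, which is entire. By reflection, $D$
extends to $-W<\im z<2W$. It equals $1/\overline{D(\bar z+2iW)}$ above the strip
and $v(z)/\overline{D(\bar z)}$ below it. Put
\[
G(z)=\frac{D(z)\phi_\theta(-z/T)\nu(z)}{(4\pi T)^{1/2}},\qquad
\nu(z)=\exp\Big(1-\cosh\frac z{W\sqrt{\log W}}\Big).
\]
Let $c_1\in(0,1/4)$ be small. As $\|f_0\|<\infty$, we have
$|v(x-iy)|\le C\exp(Cy^{r/(r-1)})$ for $y>0$. This is at most
$Ce^{c_1\tau y/2}$ for $y=c_2W$ if $c_2$ is small enough. Integrating along the
lines $\im z=0$, $3W/2$ and $-c_2W$, we get for $0\le j\le4$
\begin{equation}\label{phiG}
|\phi_G^{(j)}(u)|\le n^{o(1)}\min\big\{1,\ e^{-3Wu/2},\ e^{c_2W(u+c_1\tau/2)}\big\}.
\end{equation}
Let $0\le\xi\le1$ be smooth, equal to one on $[-1,1]$ and to zero outside
$[-2,2]$. Define the real function $\delta_\theta$ by
\[
\phi_{\delta_\theta}(t)=n^{-1/2}\,\xi\Big(\frac{t-\tau}{c_1\tau}\Big)
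\frac{\phi_G(t-\tau)}{\phi_k(t)},\qquad t\ge0 .
\]
For small $c_1$, Condition \ref{ck} and Cauchy's estimate bound $1/\phi_k$ and
its first four derivatives by $n^{1/2-c}$ on $|t-\tau|\le2c_1\tau$. Hence
$|\delta_\theta(x)|\le n^{-c}(1+|x|)^{-4}$, and clearly $\int\delta_\theta=0$.
By \eqref{phiG} and $W\tau\asymp\log n$, the cut-off changes $G$ by
$O(n^{-c}(1+|x|)^{-4})$. Since
$2\re\{e^{-i\tau x}G\}=v\nu\re\chi_{\bar\theta}$ on $\R$,
\begin{equation}\label{dtheta}
\sqrt n\,k*\delta_\theta=v\nu\re\chi_{\bar\theta}+O\big(n^{-c}(1+|x|)^{-4}\big).
\end{equation}

\emph{The norm.} By the definition of $\Psi$,
\begin{equation}\label{norm}
\|\delta_\theta\|^2=\frac1\pi\int\xi^2\Big(\frac u{c_1\tau}\Big)
|\phi_G(u)|^2e^{2Wu}\Psi(u)du .
\end{equation}
Because $|D|=1$ on $\R+iW$,
\[
\frac1\pi\int|\phi_G(u)|^2e^{2Wu}du
=\frac1{2\pi T}\int\Big|\phi_\theta\Big(-\frac{x+iW}T\Big)\nu(x+iW)\Big|^2dx .
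\]
This tends to $\int|\theta|^2e^{2\kappa u}du$ if $r=\lambda$. If $r>\lambda$ it
is at most $Ce^{-cW/T}$, by the assumption on the support.

Next, $|\log v(x)|\le C(W+|x|)/\log^2W$. The Poisson kernel of the strip decays
exponentially on the scale $W$, so $|\log|D||$ satisfies the same bound on the
line $\im z=W/2$, and by reflection on $\im z=3W/2$. On these two lines
$|D\nu|\le\exp(CW/\sqrt{\log W})$, and Plancherel's formula gives
\[
\int|\phi_G(u)|^2e^{2Wu+W|u|}du\le e^{o(W)} .
\]
For small $c_1$, \eqref{Psi} gives $\Psi(u)\le Ce^{W|u|/2}$ on
$|u|\le2c_1\tau$. So there are $u_n\to0$ such that the set $|u|>u_n$
contributes $o(1)$ both to \eqref{norm} and to $\int|\phi_G|^2e^{2Wu}du$. On
$|u|\le u_n$ we have $\Psi\to1$ if $r=\lambda$. If $r>\lambda$ we have
$\Psi\le Ce^{o(W/T)}$ there, because $W/T\asymp\tau^{r-\lambda}\ge\tau^{r-2}$.
Thus $\|\delta_\theta\|^2$ tends to $\int|\theta|^2e^{2\kappa u}du$ in the
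first case and to zero in the second. As $\phi_{\delta_\theta}$ vanishes on
$[-\tau/2,\tau/2]$, we have $\langle f_1,\delta_\theta\rangle\to0$. This proves
the last assertion of the lemma.

\emph{The likelihood.} We have
$(1-\eta^2)g_0+c\eta^3/(1+\eta^2x^2)\le g_1\le g_0+C\eta^3$. Hence $v\nu/g_1$
is bounded, and it tends to one uniformly on $[-KT,KT]$ for every $K$. The
score $s=\sqrt n\,(k*\delta_\theta)/g_1$ has mean zero under $g_1$. By
\eqref{dtheta} and Lemma \ref{l1}, $\sup|s|\le n^{o(1)}$ and
$\int s^2g_1\to\int|\theta|^2$. Expanding $\sum_j\log(1+n^{-1/2}s(X_j))$ and
applying Lindeberg's theorem gives the stated expansion, with
$\Delta_n(\theta)=n^{-1/2}\sum_js(X_j)$.

\emph{The sinusoid.} By \eqref{dtheta} and the bound on the norm,
$Q(\delta_\theta)=O(1)$. For $\delta=\delta_\theta$,
\[
\sqrt n\,b(iT)=\frac{\sqrt n}{2\pi}\int\phi_b(u)e^{Tu}du
=G(iT)+O(n^{-c})+O(\tau^{1/2}e^{-\tau T}).
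\]
The first error comes from the cut-off, by \eqref{phiG}. The second comes from
the negative frequencies, since $\int|G|^2\le C$. Both are
$o(T^{-1/2}|D(iT)|)$ by \eqref{D}. Now \eqref{PW} shows that
$\zeta(\theta_\delta)\to\sqrt2\phi_\theta(-i)=\zeta(\theta)$, and
\eqref{target} follows from Lemma \ref{l2} and \eqref{same}.
\end{proof}

The last lemma reduces \eqref{limit} to finitely many dimensions. Write
$S(\psi)=\int\psi\,dS$. For $\kappa<\infty$ let $\mathcal R(L)$ be the minimax
risk over $\Theta(L)$. A translation of $u$ shows that
$\mathcal R(L)=c_\kappa L^{1/(2\kappa)}$.

\begin{lemma}\label{l5}
Let $\kappa<\infty$ and $\beta>0$.
\begin{itemize}
\item[(a)] For some $L_1>L_0$ and $K$ there is an estimator
\begin{equation}\label{fin}
\hat t(y)=\re\{S(\psi_0)e^{-iy}\}+\Phi\big(S(\psi_1),\dots,S(\psi_J)\big)(y)
\end{equation}
with risk at most $\mathcal R(L_0)+\beta$ on $\Theta(L_1)$. Here
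$\psi_0(u)=\sqrt2e^u1_{[u<-K]}$, the other $\psi_j$ are bounded with support in
$[-K,K]$, and $\Phi$ is a bounded continuous map into the continuous
$2\pi$-periodic functions.
\item[(b)] There are finitely many bounded, compactly supported $\theta$ with
$\int|\theta|^2e^{2\kappa u}du<L_0$, and a finite grid in $[0,2\pi]$, such that
the minimax risk for these $\theta$, with the supremum restricted to the grid,
is at least $\mathcal R(L_0)-\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide $[-K,K]$ into cells of length $\Delta$, with normalised indicators
$\psi_1,\dots,\psi_J$, and let $\Pi$ be the orthogonal projection on their
span. Let $\mathcal R_0(L')$ be the minimax risk over the part of $\Theta(L')$
in this span, with the supremum restricted to an equidistant grid. This is a
finite-dimensional Gaussian shift problem with a compact parameter set and a
convex Lipschitz loss. Estimators may be taken to be nonrandomised functions of
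$S(\psi_1),\dots,S(\psi_J)$ with values in a fixed cube. Their risk functions
are equicontinuous, so $\mathcal R_0$ is approached on finite parameter sets.
By approximation in $L_1$ it is also approached by continuous estimators.

Let $L'\le2L_0$ and $\theta\in\Theta(L')$. Then
$\Pi\theta\in\Theta(e^{2\kappa\Delta}L')$ and
\[
\ex|\zeta(\theta)-S(\psi_0)-\zeta(\Pi\theta)|
\le Ce^{-K}+Ce^{-(\kappa-1)K}+C_K\Delta .
\]
Let $\Phi$ be the linear interpolation of a continuous, nearly minimax
estimator for the finite-dimensional problem. Choose $K$ large, then $\Delta$
small, and then the grid fine. The risk of \eqref{fin} on $\Theta(L')$ is then
at most $\mathcal R_0(e^{2\kappa\Delta}L')+\beta/3$. Hence
\[
\mathcal R_0(L')\le\mathcal R(L')\le\mathcal R_0(e^{2\kappa\Delta}L')+\beta/3 .
\]
Since $\mathcal R$ is continuous, (a) follows with
$L'=L_1=e^{2\kappa\Delta}L_0$, and (b) follows with $L'=e^{-4\kappa\Delta}L_0$.
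\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Lower bound for $r>\lambda$.} We use the local asymptotic minimax
theorem, see Theorem 3.11.5 of \citet{VW}. It applies to a locally
asymptotically normal sequence with parameter $z\in\R^2$ and identity
information, in which the normalised vector to be estimated converges to a
linear function of $z$. For a subconvex loss, it bounds the supremum over
finite parameter sets of the lower limit of the maximal risk from below. The
bound is the expected loss of that linear function at a standard normal vector.

Apply Lemma \ref{l4} to $\theta=z\theta_0$, $z\in\mathbb C$, where $\theta_0$
is the multiple of $e^u1_{[-K\le u\le-1/K]}$ with unit $L_2$ norm. Estimate the
values of $\delta_\theta(y/\tau)$ on a finite grid of points $y$. As the loss
take the maximum norm, or the indicator that it exceeds $x$. The bound is the
expected loss of the vector with entries $\zeta(\theta_0)(N_1\cos y+N_2\sin y)$,
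with $N_1,N_2$ independent and standard normal. As the grid is refined and
$K\to\infty$, its maximum norm tends to $(N_1^2+N_2^2)^{1/2}$, which is
distributed as $V$. This proves the lower bound, and also \eqref{lowprob}.

\emph{Lower bound for $r=\lambda$.} Take the parameters and the grid of Lemma
\ref{l5}(b). By Lemma \ref{l4} the finite experiments with densities
$f_1+\delta_\theta\in\U$ converge to the corresponding part of \eqref{limit}.
Given estimators $\tilde f$, truncate the vector with entries
$(\tilde f-f_1)(y/\tau)/\sigma_n(g_0)$ to a cube that contains all targets.
This does not increase the loss. Along subsequences the vector converges in law
under each parameter. By the asymptotic representation theorem, Theorem 9.3 of
\citet{V}, the limit laws are those of a randomised estimator in the limit
experiment. Hence the lower limit of the normalised maximal risk is at least
$\mathcal R(L_0)-\beta$.

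\emph{Upper bound.} Take $v=g_0+\varrho$ and any sequence $f\in\U$. Put
$S_n(\psi)=n^{-1/2}\sum_{j=1}^n\chi_\psi(X_j)$. By \eqref{chi}, its expectation
is $\int\theta_f\psi$. By \eqref{near}, Lemma \ref{l1} applies with $s_n=g/v$,
so $\int(\re\chi_\psi)^2g\to\int|\psi|^2$. Moreover $\int\chi_\psi g\to0$.
Indeed, the part with $|x|\le K$ is $O(T^{-1/2})$, and the rest is at most
$C(\int_{|x|>K}g)^{1/2}$. Finally $\sup|\chi_\psi|\le n^{o(1)}$. By Lindeberg's
theorem and the Cram\'er--Wold device, the variables
$S_n(\psi)-\int\theta_f\psi$ converge jointly to $\int\psi\,dB$, and their
second moments are bounded.

Let $\hat f$ minimise \eqref{pen} with $\tilde g=v$ and $n'=n$. For a
$2\pi$-periodic estimator $\hat t$ define
\[
\tilde f(x)=\hat f(x)+\sigma_n\big(\hat t(\tau x)
-\re\{\zeta(\theta_{\hat f})e^{-i\tau x}\}\big).
\]
By Lemma \ref{l2} and \eqref{mse},
\begin{equation}\label{reduce}
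\ex M(\tilde f,f)/\sigma_n
=\ex\sup_y\big|\hat t(y)-\re\{\zeta(\theta_f)e^{-iy}\}\big|+o(1).
\end{equation}
If $r>\lambda$, take $\hat t(y)=\re\{S_n(\psi)e^{-iy}\}$ with
$\psi(u)=\sqrt2e^u1_{[u<0]}$. By \eqref{halves},
$|\zeta(\theta_f)-\int\theta_f\psi|\le C\varepsilon\sqrt L\to0$, so
\eqref{reduce} tends to $\ex V$.

If $r=\lambda$, take \eqref{fin} with $S_n$ in place of $S$. Since
$\phi_f\to\phi_{f_0}$ uniformly, the frequencies $|t|>\tau/2$ contribute at
most $L_0+o(1)$ to $\|f\|^2$. By \eqref{top}, $\theta_f\in\Theta(L_1)$ for
large $n$. The loss in \eqref{reduce} is a continuous function, of at most
linear growth, of the centred variables $S_n(\psi_j)-\int\theta_f\psi_j$ and of
the numbers $\int\theta_f\psi_j$, $j\ge1$, and
$\int_{-K}^\infty\theta_fe^udu$. These numbers are bounded. Passing to
subsequences along which they converge, we see that \eqref{reduce} differs by
$o(1)$ from the risk of \eqref{fin} at $\theta_f$ in the model \eqref{limit}.
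It is therefore at most $\mathcal R(L_0)+\beta+o(1)$. Since $\beta$ is
arbitrary, \eqref{same} completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

\begin{proof}[Proof of Theorem \ref{t2}]
Take any sequence $f\in\F$ and let $v=g+\varrho$. Fourier inversion gives
$\ex\sup|\hat g-g|\le Cn^{-1/2}\log^{3/2}n$. Hence $\sup|\hat g-g|\le n^{-1/4}$
outside an event of probability at most $n^{-1/5}$. In that case
$\tilde g/v\to1$ uniformly, and so $\sigma_n(\tilde g)\sim\sigma_n(v)$.
Condition on $\hat g$. Lemma \ref{l3} applies with $\Lambda=1+o(1)$ outside the
exceptional event, and with $\Lambda=n^{o(1)}$ on it. Part (i) now follows from
Lemma \ref{l2}, \eqref{mse}, \eqref{same} and \eqref{near}.

Let $r>\lambda$, and write $\hat\zeta=\zeta(\theta_{\hat f-f})$. For
$\tau\ge2\pi$ the interval $[0,1]$ contains a full period of $e^{-i\tau x}$, so
$M(\hat f,f)/\sigma_n(v)=|\hat\zeta|+o_P(1)$. By Lemmas \ref{l2} and \ref{l3},
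outside the exceptional event each variable $\re\{e^{is}\hat\zeta\}$ has
conditional mean $o(1)$, conditional variance at most $1+o(1)$ and uniformly
negligible summands. Along subsequences $\hat\zeta$ therefore converges to a
centred normal vector in $\R^2$ with covariance matrix $\Sigma\le I$. The
length of this vector is stochastically at most $V$. This proves (ii).

For (iii) let $f\in\U$. By \eqref{near} we may use $v=g_0+\varrho$ in the
preceding argument. Let $q$ and $\tilde q$ represent the functional
$\delta\mapsto\re\{e^{is}\zeta(\theta_\delta)\}$ with respect to $Q$ and
$\tilde Q$. The ratio of these forms tends to one uniformly, so
$Q(\tilde q-q)\to0$. Hence $\sqrt n(k*\tilde q)/\tilde g-\sqrt n(k*q)/v\to0$ in
$L_2(v)$. Together with \eqref{near}, this shows that the conditional
covariance matrix of $\hat\zeta$ is $\Sigma_n+o(1)$, where $\Sigma_n$ depends
on neither $f$ nor $\hat g$. Suppose that a subsequence of $\Sigma_n$ tends to
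some $\Sigma\ne I$. By (i) the normalised losses are uniformly integrable. Along
this subsequence $\sup_{f\in\U}\ex M(\hat f,f)/\sigma_n(g_0)$ would then have a
limit smaller than $\ex V$, which contradicts Theorem \ref{t1}. So
$\Sigma_n\to I$, and the limit law is that of $V$. Inequality \eqref{lowprob}
was obtained in the proof of Theorem \ref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\bar\sigma_n$ be the value of \eqref{sigma} at the constant function
$1/T$. We first show that $\sigma_n(g_0+\varrho)=o(\bar\sigma_n)$, which means
that $\int p_n\log(T(g_0+\varrho))\to-\infty$. Recall that $p_n\le1/(\pi T)$.
The part of the integral with $|x|\le K$ is at most $CK(\log T)/T\to0$. The set
$|x|>K$ has $p_n$-mass $\vartheta_n\in[c,1]$. By Jensen's inequality its
contribution is at most
\[
\vartheta_n\log\Big(\vartheta_n^{-1}\Big(\int_{|x|>K}g_0+T\sup\varrho\Big)\Big).
\]
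Since $T\sup\varrho\to0$ and $K$ is arbitrary, the claim follows. By Theorem
\ref{t2}(i) and \eqref{near}, the numerator in the theorem is
$o(\bar\sigma_n)$.

It remains to bound the denominator from below by $c\bar\sigma_n$. Put
$t_*=\tau+(2W)^{-1}\log(T^2/W)$. Taylor expansion at $\tau$ and the relation
$(T/W)^{T/W}\asymp1$ give
\begin{equation}\label{balance}
\frac{e^{-2\gamma t_*^r}}W\asymp\frac1{nT^2|\phi_k(t_*)|^2}\asymp\bar\sigma_n^2 .
\end{equation}
After passing to a subsequence there are two cases.

Suppose first that $\phi_w(ht)\le1/2$ for all $t\ge t_*$. Let $\xi_1\ge0$ be a
smooth nonzero function supported on $[0,1]$, and define $\delta$ by
\[
\phi_\delta(t)=c_3\sqrt W\,e^{-\gamma t_*^r}\xi_1\big(W(|t|-t_*)\big).
\]
Then $\|\delta\|\le Cc_3$, $\int\delta=0$ and
$|\delta(x)|\le n^{-c}(1+|x|)^{-4}$. For small $c_3$ the densities
$f_1\pm\delta$, with $f_1$ from \eqref{f1}, belong to $\U$. The biases of
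$f_{nh}(0)$ under these two densities differ by
$\pi^{-1}\int(1-\phi_w(ht))\phi_\delta(t)dt\ge\delta(0)$, and
$\delta(0)\asymp\bar\sigma_n$ by \eqref{balance}.

In the other case $1/h\ge t_*$, and even $1/h\ge(1+c)t_*$ if $\alpha>0$. We use
the expansion of \citet{EU}. The substitution
$t=1/h-s(\mu/\lambda)h^{\lambda-1}$ shows that the measure
$\phi_w(ht)dt/(\pi\phi_k(t))$ on $[0,1/h]$ has a total mass $m_h$ with
\[
|m_h|\asymp h^{\lambda(1+\alpha)-1}/|\phi_k(1/h)| .
\]
It also shows that the total variation of this measure is asymptotic to $|m_h|$
and is concentrated within $o(1)$ of $1/h$. Hence $f_{nh}(0)$ is the average of
the terms $\re\{m_h(e^{iX_j/h}+o(1))\}$, where the $o(1)$ is bounded and tends
to zero for each fixed value of $X_j$. By the Riemann--Lebesgue lemma, their
variance under $f_0$ is asymptotic to $|m_h|^2/2$. The central limit theorem
gives $\ex|f_{nh}(0)-f_0(0)|\ge c|m_h|/\sqrt n$, whatever the bias. By
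\eqref{balance} and the lower bounds on $1/h$, this is at least
$c\bar\sigma_n$.
\end{proof}

\end{document}
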